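# Robust Polynomial Learnability of Stochastic Rules: A Classification of the Implications between Losses

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Abe, Takeuchi and Warmuth proved that the KL-divergence and the quadratic distance define the same polynomially learnable classes when the target belongs to the class, and asked what happens in the robust (agnostic) model. We take up the general problem behind their question: which sets of losses can be the tractable ones for a class? For probabilistic concepts and strictly proper losses we solve it completely. The losses for which a class is robustly polynomially learnable form a convex cone and, if one-way functions exist, *every* convex cone occurs. We then allow arbitrary losses, proper or not, and any finite range. Under the learning with errors assumption, we give a finite-dimensional condition that is necessary and sufficient for learnability at every fixed accuracy to pass from a given list of losses to another loss. One algorithm, which reweights and relabels examples, proves every valid implication. For example, learnability passes from the loss $|y-a|^q$ to $|y-a|^{q'}$ exactly when $q\le q'$. All lower bounds allow arbitrary polynomially evaluable hypotheses.

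***key words:*** *agnostic learning, proper losses, KL-divergence, stochastic rules, list decoding*

## 1. Introduction

In the models of Kearns and Schapire [17] and Yamanishi [23], a learner estimates the conditional distribution of a label given an instance. Such a conditional distribution is a *stochastic rule*, or a *p-concept* if there are two labels. The quality of an estimate can be measured in many ways, and one would like to know whether the choice affects what is efficiently learnable. Abe, Takeuchi and Warmuth [1] showed that it does not for the usual distances, provided the target lies in the class. Their first open problem asks whether the KL-divergence and the quadratic distance remain equivalent for *robust* learning. Here the data are arbitrary and the learner must compete with the best rule in the class [15], [18].

Later work gives sufficient conditions for passing between losses. The omnipredictors of Gopalan, Kalai, Reingold, Sharan and Wieder [9] turn a weak agnostic learner, which detects correlation with the class, into a learner for all convex Lipschitz losses. Nonconvex losses can be handled given a learner for a derived class [8]. The quadratic loss suffices for all convex losses if its guarantee is strengthened to a swap guarantee [10], and it yields multicalibration if the class is closed under affine maps [5]. See [4] for recent comparisons among such guarantees. In the other direction, a loss that does not match the class can create exponentially many local minima [2]. These results do not determine which implications between losses hold for all classes and all polynomial time algorithms.

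Call the set of strictly proper losses for which a class is robustly polynomially learnable its *spectrum*. Our first main result (Theorem 4.1) is that, if one-way functions exist, **the spectra of classes of p-concepts are exactly the convex cones**. Forming positive combinations is thus the only rule of inference. Any one loss can be the only tractable one, up to normalization, and no finite list of losses is complete. There is even a class that is learnable for every bounded strictly proper loss but not for the log loss. The question of [1] is the case of two particular losses, and both implications fail.

Our second main result (Theorem 5.1) treats arbitrary losses on any finite range, at every fixed accuracy. Here further implications appear, that of [9] among them, and we determine all of them under the learning with errors assumption. The criterion mentions neither classes nor algorithms. It says that whenever a random prediction beats all constant predictions in the new loss, it also does so in one of the given losses, after the labels have been reweighted and reassigned.

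Both results rest on a construction given in Sect. 3. We hide a secret key in each rule so that, on *every* distribution, either the examples reveal the key or the rule is nearly matched by a simple hypothesis. The boundary between these two cases can be prescribed. The main tool is a sampler of exponential length that is list decodable from any polynomially large set of positions.

Letting examples reveal a pseudorandom key to one kind of learner is an idea found in Blum [3]. Our sampler uses the connection between samplers and codes [21], soft decoding of concatenated codes [13], and moment matching in the spirit of [7]. Our positive results use the partition refinement method of multicalibration [9], [16].

## 2. Preliminaries

Fix a finite range $Y$ with $|Y|\ge2$. Let $\Delta$ be the set of distributions on $Y$, let $\Delta^\circ$ be its interior, and let $u$ be the uniform distribution. A stochastic rule is a map $\{0,1\}^n\to\Delta$. If $Y=\{0,1\}$, we identify $a\in\Delta$ with the probability it gives to $1$. Distances between distributions are in total variation.

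As in [1], the *$\xi$-Bayesian shift* of $a$ is $a^{(\xi)}=(1-\xi)a+\xi u$. Throughout, a *loss* is a continuous map $\ell=(\ell_y)_{y\in Y}:\Delta\to[0,\infty]^Y$ such that, for some constant $K\ge1$ and all $0<\xi\le1/2$:

- $\ell_y(a^{(\xi)})\le\ell_y(a)+K\xi^{1/K}$ for all $a$ and $y$.
- On the set of $\xi$-shifts, the values and the Lipschitz constant of $\ell$ are at most $K\xi^{-K}$. At rational points of this set, $\ell$ can be evaluated within $\xi$ in time polynomial in $1/\xi$ and the input length.

The log loss, the quadratic loss and all efficiently computable nonnegative Lipschitz losses qualify. A loss is determined by its evaluation algorithm, so there are countably many.

These conditions let us discretize predictions. Given finitely many losses and $\epsilon>0$, round $a$ to a fine rational mesh and then shift it. The result $[a]$ lies in a set $G$, the *$\epsilon$-grid*, and for each of the losses

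$$\ell_y([a])\le\ell_y(a)+\epsilon,\qquad \ell_y([a])\le\Lambda. \tag{1}$$

Both $|G|$ and $\Lambda\ge1$ are polynomial in $1/\epsilon$.

For a nonnegative vector $p$, put $|p|=\sum_yp_y$ and $H_\ell(p)=\inf_a p\cdot\ell(a)$, with $0\cdot\infty=0$. The loss is *proper* if $a=p$ attains this infimum for every $p\in\Delta$, and *strictly proper* if in addition no other $a$ does. The function $H_\ell$ is concave and homogeneous. By (1), for $0\le p'\le p$ and $|p|\le1$,

$$H_\ell(p')\le H_\ell(p)\le H_\ell(p')+\epsilon+\Lambda|p-p'|. \tag{2}$$

In particular $H_\ell$ is continuous.

For a distribution $P$ on $\{0,1\}^n\times Y$, let $L(h)=E_P\,\ell_y(h(x))$. The *excess* of $h$ is $L(h)-\inf L(c)$, where $c$ ranges over the rules of the class $C$ on $\{0,1\}^n$ of size at most $s$. We call $C$ *$\ell$-learnable* if some algorithm, for every $P$, outputs with probability $1-\delta$ a polynomially evaluable hypothesis of excess at most $\epsilon$, in time polynomial in $n,s,1/\epsilon,1/\delta$. For the log and quadratic losses this is robust polynomial learnability with respect to $d_{KL}$ and $d_Q$ in the sense of [1].

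We call $C$ *$\ell$-learnable at every fixed accuracy* if for each $\epsilon$ there is such an algorithm running in time polynomial in $n,s,1/\delta$. The rules we construct have size $O(n)$, and we suppress $s$.

We use Hoeffding's inequality in the usual form. For $N$ functions with values in $[0,\Lambda]$, a sample of size $O(\Lambda^2\epsilon^{-2}\log(2N/\delta))$ estimates all their means within $\epsilon$ with probability $1-\delta$.

An *experiment* is a family $\mu=(\mu_z)_{z\in Y}$ of finitely supported distributions on $\Delta$. Think of $\mu_z$ as the distribution of a rule's prediction when the label is $z$. Write $\ell_y(\mu_z)$ for the mean of $\ell_y$ under $\mu_z$, and define

$$\begin{aligned}
\mathrm{gain}_\ell(\mu,p)&=H_\ell(p)-\sum_yp_y\,\ell_y(\mu_y),\\
m^\ell_y(\mu)&=\min_z\ell_y(\mu_z),\\
\mathrm{adv}_\ell(\mu)&=\max_{p\in\Delta}\big(H_\ell(p)-p\cdot m^\ell(\mu)\big).
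\end{aligned}$$

The gain is the amount by which the rule beats the best constant when the labels have distribution $p$. The *advantage* is the largest gain obtainable by choosing $p$ and assigning to each label one of the $\mu_z$. It may be negative.

A *table* is an array $\Gamma(z,t)$ of rational points of $\Delta^\circ$, indexed by $z\in Y$ and $1\le t\le J$. It defines the experiment in which $\mu_z$ is a uniformly chosen entry of row $z$. Let $\|\ell\|_\Gamma$ be the largest loss of an entry. The table is *ordered for $\ell$* if $\ell_y(\Gamma(y,t))\le\ell_y(\Gamma(z,t))$ for all $y,z,t$.

The advantage is a continuous function of $m\in[0,\infty]^Y$. Lower semicontinuity follows by fixing a maximizer $p$, and upper semicontinuity by taking a convergent subsequence of maximizers. So the advantages of any experiment, for finitely many losses at once, are limits of the advantages of tables.

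We use two assumptions, both against circuits of polynomial size.

**(O)** One-way functions exist. Then pseudorandom functions exist [6], [14]. In particular, for each rational $p\in\Delta$ there are efficiently computable $F_k:\{0,1\}^\kappa\to Y$ which, for uniform $k\in\{0,1\}^\kappa$, are indistinguishable from a function with independent values drawn from $p$.

**(L)** Learning with errors, with subexponential modulus-to-noise ratio, is hard. We use only that this implies (O) and the following lemma.

**Lemma 2.1 (Lockable obfuscation [11], [22]):** Assume (L). There is a randomized polynomial time algorithm that takes a circuit $g$ with $\kappa$ output bits, a message $k$ and a lock $v\in\{0,1\}^\kappa$, and outputs a circuit $O$. Except with negligible probability, $O$ returns $k$ on every input where $g$ equals $v$, and $\bot$ on every other input. For uniform $v$, and even given $g$ and $k$, the circuit $O$ is indistinguishable from the output of an efficient simulator that knows only $\kappa$ and the sizes of $g$ and $k$.

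Some assumption is needed. If $\mathrm{NP}\subseteq\mathrm{BPP}$, minimizing the empirical loss over circuits with outputs in the grid learns every polynomially evaluable class for every loss.

## 3. Classes with a Prescribed Advantage

The following theorem turns the advantage of a table into the limit of what can be learned efficiently.

**Theorem 3.1:** Assume (L). For $j=1,2,\dots$, let $\Gamma_j$ be a table, let $p_j\in\Delta$ be rational, let $\gamma_j>0$, and let $\lambda_j$ be a loss with $g_j=\mathrm{gain}_{\lambda_j}(\Gamma_j,p_j)>0$. There are a polynomially evaluable class $C$ and lengths $n_1<n_2<\cdots$, with $n_j\ge8/g_j$, such that the following hold.

(a) For every loss $\ell$ there is an algorithm, polynomial in $n,1/\epsilon,1/\delta$, whose excess is with probability $1-\delta$ at most

$$\epsilon+\max\{0,\ \mathrm{adv}_\ell(\Gamma_j)+\gamma_j\|\ell\|_{\Gamma_j}\}$$

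at length $n_j$, and at most $\epsilon$ at all other lengths. The second term can be removed for any finite set of indices $j$.

(b) No randomized circuit of size $n_j^{\,j}$, mapping a sample and an instance to a prediction, achieves $\lambda_j$-excess at most $g_j/8$ with probability $1-1/n_j$ for all distributions at length $n_j$.

Under (O) alone the same holds, with (a) restricted to losses for which all the $\Gamma_j$ are ordered.

**Proof of Theorem 3.1:** We begin with the sampler, whose proof is given in Appendix A.

**Lemma 3.1:** Fix $J$ and $\gamma>0$. There are a random seed $\sigma$ of length polynomial in $\kappa$, polynomial time computable *marks* $t_{\sigma,v}(\omega)\in\{1,\dots,J\}$ for $v,\omega\in\{0,1\}^\kappa$, a polynomially bounded $M_0(\kappa)$, and a polynomial time algorithm List, such that for all large $\kappa$:

(a) For all $v$ and $\omega$, the distribution of $t_{\sigma,v}(\omega)$ over $\sigma$ is within $\gamma$ of uniform.

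(b) With probability at least $1-2^{-\kappa}$ over $\sigma$, the following holds for *every* $S\subseteq\{0,1\}^\kappa$ with $|S|\ge M_0$. The output of $\mathrm{List}(\sigma,S)$ contains every $v$ for which the empirical distribution of $t_{\sigma,v}$ on $S$ is more than $\gamma$ from uniform.

Next we build a rule together with a circuit that recovers it from any set on which it does unusually well.

**Lemma 3.2:** Assume (L). Fix a table $\Gamma$, a rational $p\in\Delta$ and $\gamma>0$. For all large $\kappa$ there are an integer $M$ and a random triple $(W,f,F)$ as follows. Here $F:\{0,1\}^\kappa\to Y$, the circuit $f$ maps $\{0,1\}^\kappa$ to entries of $\Gamma$, and the circuit $W$ maps $M$-element subsets of $\{0,1\}^\kappa$ to lists of circuits. All sizes are polynomial in $\kappa$.

(a) With probability $1-o(1)$ the pair $(W,f)$ is *sound*. This means that for every $M$-element set $S$, either $W(S)$ lists $f$, or for all losses $\ell$ and labels $y$,

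$$\frac1M\sum_{\omega\in S}\ell_y(f(\omega))\ge m^\ell_y(\Gamma)-\gamma\|\ell\|_\Gamma. \tag{3}$$

(b) For uniform $\omega$ and every loss $\ell$,

$$E\,\ell_{F(\omega)}(f(\omega))\le H_\ell(p)-\mathrm{gain}_\ell(\Gamma,p)+\gamma\|\ell\|_\Gamma.$$

(c) Consider $W$ together with polynomially many pairs $(\omega_i,F(\omega_i))$, with independent uniform $\omega_i$. This tuple is computationally indistinguishable from one whose labels are drawn from $p$ independently of each other and of everything else.

Under (O) alone the same holds, with (3) restricted to losses for which $\Gamma$ is ordered.

**Proof of Lemma 3.2:** Apply Lemma 3.1 with $\gamma/2$. Choose $\sigma$ and a pseudorandom function key $k$ independently. Put $F=F_k$ and

$$f_{k,v}(\omega)=\Gamma\big(F_k(\omega),\,t_{\sigma,v}(\omega)\big).$$

When proving (a), we assume that $\sigma$ satisfies Lemma 3.1(b).

*Construction under (O).* Take $v=k$, $f=f_{k,k}$ and $M=M_0$. Let $W(S)$ list $f_{k',k'}$ for all $k'\in\mathrm{List}(\sigma,S)$. If $f$ is not listed, the marks on $S$ are within $\gamma/2$ of uniform. For an ordered table, $\ell_y(f(\omega))\ge\ell_y(\Gamma(y,t_{\sigma,k}(\omega)))$, and (3) follows.

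The circuit $W$ depends only on $\sigma$. Thus (c) follows from pseudorandomness, since the $\omega_i$ are distinct except with negligible probability.

*Construction under (L).* Choose $v$ uniformly and independently, and take $f=f_{k,v}$ and $M=\lceil2|Y|M_0/\gamma\rceil$. Write $S_z=\{\omega\in S:F_k(\omega)=z\}$. Let $g_k(S,z,i)$ be the $i$-th entry of $\mathrm{List}(\sigma,S_z)$, or zero if there is none. Let $O$ be an obfuscation of $g_k$ with message $k$ and lock $v$.

On input $S$, the circuit $W$ evaluates $O(S,z,i)$ for all $z$ and $i$. Whenever it obtains a string $k'$, it computes $v'=g_{k'}(S,z,i)$ and lists $f_{k',v'}$.

Suppose that $O$ is correct and $f$ is not listed. Then $v$ belongs to none of the lists. On each $S_z$ of size at least $M_0$, the marks are therefore within $\gamma/2$ of uniform, and the mean of $\ell_y(f)$ is at least $m_y^\ell(\Gamma)-\gamma\|\ell\|_\Gamma/2$. The other sets $S_z$ contain at most a $\gamma/2$ fraction of $S$. This gives (3).

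For (c), observe that neither $g_k$ nor the labels depend on $v$. By Lemma 2.1 we may replace $O$ by its simulation. After that, $W$ is independent of $k$, and we may replace $F_k$ by a random function.

Finally, in both constructions the distribution of $F(\omega)$ tends to $p$. Given $k,v,\omega$, the mark is within $\gamma/2$ of uniform. This proves (b).

**End of Proof of Lemma 3.2**

We now define the class. At stage $j$, decrease $\gamma_j$ if necessary so that $\gamma_j\|\lambda_j\|_{\Gamma_j}\le g_j/8$, and apply Lemma 3.2 to $(\Gamma_j,p_j,\gamma_j)$. An instance is a pair $(W,\omega)$, and we call $W$ its *header*. We use a self-delimiting encoding of fixed length $n=n(\kappa)$, polynomial in $\kappa$, which exceeds the number of input and output wires of $W$.

Each sound pair $(W,f)$ gives a rule, which predicts $f(\omega)$ on $(W,\omega)$ and $u$ on all other instances. These rules make up $C$ at length $n_j=n(\kappa_j)$, with $\kappa_j$ chosen below. At all remaining lengths $C$ contains only the constant $u$.

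*Proof of (b).* Fix $j$ and drop it from $\lambda_j,p_j,g_j$. Suppose that a circuit as in (b) exists for infinitely many $\kappa$. Round its predictions to the $(g/8)$-grid. Draw $(W,f,F)$, and run the circuit on examples $((W,\omega),F(\omega))$ with uniform $\omega$.

The rounded losses are bounded independently of $\kappa$. Hence unsound pairs and failures of the circuit contribute $o(1)$ to the expected loss on a fresh example. By Lemma 3.2(b), that expected loss is at most

$$H_\lambda(p)-g+3g/8+o(1).$$

With the independent labels of Lemma 3.2(c), it is at least $H_\lambda(p)$. The rounded prediction and the fresh label range over a fixed finite set. So some value of this pair has probabilities differing by a constant in the two cases, contradicting Lemma 3.2(c).

Thus (b) holds for all large $\kappa$. Choose such a $\kappa_j$ so that $n_j$ also exceeds $n_{j-1}$, $8/g_j$, and the reciprocal of every coordinate of every entry of $\Gamma_j$. For each loss $\ell$, the quantity $\|\ell\|_{\Gamma_j}$ is then bounded by a polynomial in $n_j$ that does not depend on $j$.

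*Proof of (a).* We use the algorithm 'Recover' of Fig. 1. It ignores malformed headers and reads malformed predictions as $u$.

> **Algorithm 'Recover'**
>
> 1. Form the $\epsilon$-grid $G$ and put $\theta=\epsilon/(n|Y|\Lambda)$. Draw a sample. Call an instance *heavy* if its frequency is at least $\theta$, and *light* otherwise.
> 2. For each heavy instance, find a grid value minimizing its average empirical loss within $\epsilon$.
> 3. For each header $W$ in the sample and each $a\in G$, form a candidate. It uses the values of step 2 on heavy instances, $a$ on light instances with header $W$, and $[u]$ elsewhere.
> 4. For each $W$ and $y$, take the light examples with header $W$ and label $y$. Repeatedly remove a *block* of $M$ examples with distinct instances, as long as possible. Here $M\le n$ is read from $W$.
> 5. For each block $S$ and each $f'\in W(S)$, form the candidate that predicts $[f'(\omega)]$ on $(W,\omega)$ and $[u]$ elsewhere.
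> 6. Among these candidates and the constant $[u]$, output one minimizing the empirical loss within $\epsilon$.

**Fig. 1** The algorithm 'Recover.'

Every possible candidate has a description of length polynomial in $n$ and $1/\epsilon$, independently of the sample size. Hence a polynomial sample estimates within $\epsilon$ the losses of all possible candidates and of a fixed best rule $c\in C$. The running time is polynomial with an exponent independent of $j$, because the decoding circuit is part of the instance.

It remains to compare empirical losses. If $c=u$, or if the header $W$ of $c$ is absent from the sample, the constant $[u]$ is at most $\epsilon$ worse than $c$. If some block with header $W$ lists the circuit $f$ of $c$, step 5 supplies a candidate that is at most $\epsilon$ worse.

Otherwise (3) holds for every block with header $W$. Let $q_y$ be the fraction of the sample lying in such blocks with label $y$. These blocks contribute to the empirical loss of $c$ at least

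$$\sum_yq_y\big(m^\ell_y(\Gamma_j)-\gamma_j\|\ell\|_{\Gamma_j}\big)\ \ge\ H_\ell(q)-|q|\big(\mathrm{adv}_\ell(\Gamma_j)+\gamma_j\|\ell\|_{\Gamma_j}\big).$$

For a suitable $a$, they contribute at most $H_\ell(q)+\epsilon$ to the loss of the candidate of step 3. The light examples with header $W$ left outside the blocks have total frequency at most $|Y|M\theta\le\epsilon/\Lambda$, so they cost this candidate at most $\epsilon$. On heavy instances and on other headers it is at most $2\epsilon$ worse than $c$. Dividing $\epsilon$ by a constant gives the bound in (a).

At any finite set of lengths the domain has constant size, and we can instead learn a grid value for every instance. □

## 4. Classification for Proper Losses

Let $\mathcal P$ be the set of strictly proper losses for $Y=\{0,1\}$. A subset $\mathcal K\subseteq\mathcal P$ is a *convex cone* if it contains every member of $\mathcal P$ of the form

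$$\alpha_1\ell^1+\dots+\alpha_r\ell^r+b,\qquad \ell^i\in\mathcal K,\quad\alpha_i>0,\quad b\in\mathbf R^Y.$$

The constant vector $b$ has no effect on the excess. A cone may be empty, and it need not be closed or finitely generated. The *spectrum* of $C$ is $\{\ell\in\mathcal P:C\text{ is }\ell\text{-learnable}\}$.

**Theorem 4.1:** The spectrum of every class of p-concepts is a convex cone. Under (O), every convex cone is the spectrum of a polynomially evaluable class.

**Proof of Theorem 4.1:** The first assertion is a consequence of the following lemma, which holds for every finite $Y$.

**Lemma 4.1:** If $C$ is learnable for proper losses $\ell^1,\dots,\ell^r$, then it is learnable for every loss $\sum_i\alpha_i\ell^i+b$ with $\alpha_i>0$.

**Proof of Lemma 4.1:** Obtain $h_i$ with $\ell^i$-excess at most $\epsilon$, and take a common $\epsilon$-grid. Partition the domain by the value of $([h_1(x)],\dots,[h_r(x)])$. There are at most $|G|^r$ cells. On a fresh sample, compute the empirical label distribution $\hat p$ of each cell, and let $h$ predict $[\hat p]$ there. Use $[u]$ on empty cells.

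By properness and (1), the empirical $\ell^i$-loss of $h$ exceeds that of $[h_i]$ by at most $\epsilon$. A polynomial sample estimates within $\epsilon$ the losses of all maps from cells to $G$. Thus $h$ has excess at most $5\epsilon$ for every $\ell^i$ simultaneously. The infimum of a sum is at least the sum of the infima, so the excess for the combination is at most $5\epsilon\sum_i\alpha_i$.

**End of Proof of Lemma 4.1**

For the converse we need suitable tables. The next lemma, also valid for every $Y$, lets us attend to a single label distribution.

**Lemma 4.2:** Let $\ell,\ell^1,\dots,\ell^r$ be strictly proper, and let $h\in\Delta^\circ$ be rational. Suppose that $\mathrm{gain}_\ell(\Gamma,h)>0$ and $h\cdot m^{\ell^i}(\Gamma)>H_{\ell^i}(h)$ for all $i$. Append sufficiently many columns with all entries equal to $h$. The resulting table $\Gamma'$ has $\mathrm{gain}_\ell(\Gamma',h)>0$ and $\mathrm{adv}_{\ell^i}(\Gamma')<0$ for all $i$.

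**Proof of Lemma 4.2:** Let $\tau$ be the fraction of original columns. The gain is multiplied by $\tau$. The advantage for $\ell^i$ becomes the maximum over $p$ of

$$\big(H_{\ell^i}(p)-p\cdot\ell^i(h)\big)-\tau\,p\cdot\big(m^{\ell^i}(\Gamma)-\ell^i(h)\big).$$

The first term is nonpositive, and the subtracted term is positive in an open neighborhood of $h$. Outside that neighborhood the first term is bounded away from zero, by strict properness and compactness. So the maximum is negative for small $\tau$.

**End of Proof of Lemma 4.2**

**Lemma 4.3:** Let $\ell,\ell^1,\dots,\ell^r\in\mathcal P$, where $r\ge0$ and $\ell$ is outside the cone generated by the $\ell^i$. There is a table $\Gamma$, ordered for every member of $\mathcal P$, with $\mathrm{gain}_\ell(\Gamma,u)>0$ and $\mathrm{adv}_{\ell^i}(\Gamma)<0$ for all $i$.

**Proof of Lemma 4.3:** We use columns $(\Gamma(0,t),\Gamma(1,t))=(a,b)$ with $0<a\le b<1$. These are ordered for every proper loss. Indeed, let $a<b$, and let $e$ be the loss vector at $b$ minus that at $a$. Properness gives

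$$(1-a)e_0+ae_1\ \ge\ 0\ \ge\ (1-b)e_0+be_1,$$

and hence $e_0\ge0\ge e_1$.

Write $\tilde\ell=\ell-\ell(1/2)$ and $D_\ell(a,b)=\tilde\ell_0(a)+\tilde\ell_1(b)$. We claim that some convex combination of the vectors

$$\big(-D_\ell(a,b),\,D_{\ell^1}(a,b),\,\dots,\,D_{\ell^r}(a,b)\big),\qquad 0<a\le b<1,$$

has all its coordinates positive.

If not, a hyperplane separates their convex hull from the open positive orthant. This gives $\beta_0,\dots,\beta_r\ge0$, not all zero, such that $d=\beta_0\tilde\ell-\sum_{i\ge1}\beta_i\tilde\ell^i$ satisfies

$$d_0(a)+d_1(b)\ge0\qquad(0<a\le b<1). \tag{4}$$

For a proper loss, $\ell_1-\ell_0$ is a continuous supergradient of $H_\ell$ on $(0,1)$, and so is its derivative (cf. [20]). Hence $\Phi(a)=(1-a)d_0(a)+a\,d_1(a)$ satisfies $\Phi'=d_1-d_0$ and $\Phi(1/2)=\Phi'(1/2)=0$. For $b>1/2$, apply (4) to $(1/2,b)$ and to $(b,b)$. We obtain

$$\Big(\frac{\Phi(b)}{1-b}\Big)'=\frac{d_1(b)}{(1-b)^2}\ge0,\qquad
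\Big(\frac{\Phi(b)}{b-1/2}\Big)'=-\frac{d_0(b)+d_1(b)}{2(b-1/2)^2}\le0.$$

Both $\Phi(b)/(1-b)$ and $\Phi(b)/(b-1/2)$ tend to zero as $b\downarrow1/2$. The first inequality therefore gives $\Phi(b)\ge0$, and the second gives $\Phi(b)\le0$. Exchanging the labels gives $\Phi=0$ below $1/2$ as well.

Since $d_0=\Phi-a\Phi'$ and $d_1=\Phi+(1-a)\Phi'$, we have $d=0$. A positive combination of strictly proper losses is not constant, so $\beta_0$ and some other $\beta_i$ are both positive. By continuity at the endpoints, $\ell$ then lies in the cone. This contradiction proves the claim.

By continuity, the points and weights of the convex combination may be taken rational. Repeating columns according to their weights gives a table that satisfies the hypotheses of Lemma 4.2 with $h=u$. Appending constant columns keeps it ordered.

**End of Proof of Lemma 4.3**

Now let $\mathcal K$ be a convex cone. If $\mathcal K=\mathcal P$, take the class containing only $u$. Otherwise enumerate $\mathcal K$, and choose a sequence $\lambda_1,\lambda_2,\dots$ in $\mathcal P\setminus\mathcal K$ in which each member of that set occurs infinitely often.

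Apply Lemma 4.3 to $\lambda_j$ and the first $j$ members of $\mathcal K$ (none if $\mathcal K$ is empty) to obtain $\Gamma_j$. Choose $\gamma_j$ so that $\mathrm{adv}_\ell(\Gamma_j)+\gamma_j\|\ell\|_{\Gamma_j}\le0$ for those members. Let $C$ be given by Theorem 3.1 under (O), with $p_j=u$.

For $\ell\in\mathcal K$, the second term in Theorem 3.1(a) vanishes for all but finitely many $j$. Thus $C$ is $\ell$-learnable.

For $\ell\notin\mathcal K$, a polynomial learner run with $\epsilon=\delta=1/n_j$ would give circuits of size $n_j^{O(1)}$ with excess at most $g_j/8$. This contradicts Theorem 3.1(b) at a large $j$ with $\lambda_j=\ell$. □

The consequences stated in the Introduction follow by choosing the cone. It can be generated by a single loss, or consist of all bounded members of $\mathcal P$. No finite list generates $\mathcal P$, since $\mathcal P$ spans a space of infinite dimension.

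To separate one loss from finitely many others, we can use the same table at every stage. The rules then take finitely many values, all bounded away from $0$ and $1$, and hardness holds at a constant accuracy. The failure of the equivalence of [1] in the robust model is therefore not caused by the unbounded range of the log loss.

Single losses are equally rigid on larger ranges.

**Theorem 4.2:** Assume (O), and let $|Y|\ge3$. Let $\ell,\ell'$ be strictly proper and twice continuously differentiable on $\Delta^\circ$, and suppose that $H_\ell,H_{\ell'}$ have negative definite Hessians along $\Delta^\circ$. Then every $\ell'$-learnable class is $\ell$-learnable if and only if $\ell=\alpha\ell'+b$ for some $\alpha>0$ and $b\in\mathbf R^Y$.

**Proof:** Sufficiency is clear. For necessity, suppose that $\ell$ is not of this form. Let $Q,Q'$ be the negated Hessians, and let $e_y$ be the vertices of $\Delta$. Properness gives $\ell_y(a)=H_\ell(a)+\nabla H_\ell(a)\cdot(e_y-a)$. Thus the derivative of $\ell_y$ in direction $v$ is $-Q(v,e_y-a)$.

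Suppose that $Q=\phi Q'$ everywhere for a scalar function $\phi$. Symmetry of third derivatives gives $(\partial_k\phi)Q'_{ij}=(\partial_i\phi)Q'_{kj}$. Distinct rows of $Q'$ are independent, so $\phi$ is constant and $\ell=\phi\ell'+b$. This was excluded.

Hence at some rational $h\in\Delta^\circ$ the two forms are not proportional. There are then nonzero vectors $v,w$ and numbers $\alpha>\beta>0$ with $Qv=\alpha Q'v$ and $Qw=\beta Q'w$ at $h$. Put $A=\sum_yh_y|Q'(v,e_y-h)|>0$. Scale $w$ so that $A'=Q'(w,w)/2$ satisfies $A<A'<\alpha A/\beta$.

For small $\tau$, take rational points within $o(\tau)$ of $h+\tau v$, $h-\tau v$ and $h+\sqrt\tau\,w$. Form a table with two columns. In the first, row $y$ holds whichever of the first two points has smaller $\ell'_y$. In the second, every row holds the third point. This table is ordered for $\ell'$, and Taylor expansion gives

$$\mathrm{gain}_{\ell'}(\Gamma,h)=\tfrac\tau2(A-A')+o(\tau)<0,\qquad
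\mathrm{gain}_\ell(\Gamma,h)=\tfrac\tau2(\alpha A-\beta A')+o(\tau)>0.$$

Apply Lemma 4.2. Use the resulting table, with $p_j=h$ and small enough $\gamma_j$, at every stage of Theorem 3.1. The class obtained is $\ell'$-learnable and not $\ell$-learnable. □

## 5. Classification for Arbitrary Losses

We now drop properness and allow any finite $Y$.

**Theorem 5.1:** Assume (L). For losses $\ell,\ell^1,\dots,\ell^r$, the following are equivalent.

(i) Every class that is learnable at every fixed accuracy for each $\ell^i$ is so learnable for $\ell$.

(ii) For every $\epsilon>0$ there is $\eta>0$ such that every experiment with $\mathrm{adv}_\ell(\mu)\ge\epsilon$ has $\mathrm{adv}_{\ell^i}(\mu)\ge\eta$ for some $i$.

If all the losses are bounded, these are also equivalent to:

(iii) Every experiment with $\mathrm{adv}_\ell(\mu)>0$ has $\mathrm{adv}_{\ell^i}(\mu)>0$ for some $i$.

The implication from (ii) to (i) is unconditional.

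**Proof of Theorem 5.1:** For bounded losses, the vector of all expected losses under $\mu_z$ ranges over the convex hull of a compact subset of $\mathbf R^{(r+1)|Y|}$. This hull is compact and the advantages are continuous. Hence (ii) and (iii) are equivalent.

*(i) implies (ii).* If (ii) fails, there are $\epsilon_0>0$ and tables $\Gamma_j$ with $\mathrm{adv}_\ell(\Gamma_j)>\epsilon_0$ and $\mathrm{adv}_{\ell^i}(\Gamma_j)<1/j$ for all $i$. Simultaneously replace each row $y$ by a row attaining $m^\ell_y(\Gamma_j)$. No advantage increases, and now $\mathrm{gain}_\ell(\Gamma_j,p_j)>\epsilon_0$ for some rational $p_j$.

Apply Theorem 3.1 with $\lambda_j=\ell$, choosing $\gamma_j$ so that $\gamma_j\|\ell^i\|_{\Gamma_j}\le1/j$ for all $i$. The second term in (a) is at most $2/j$, so the class is $\ell^i$-learnable at every fixed accuracy. By (b), it has no polynomial time learner for $\ell$ at accuracy $\epsilon_0/8$.

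*(ii) implies (i).* Fix $\epsilon$ and take $\eta$ from (ii). By (2), there is a rational $0<\rho\le1/|Y|$ with the following property. Lowering each coordinate of $p\in\Delta$ by at most $\rho$ lowers $H_\ell(p)$ by at most $\epsilon$, and each $H_{\ell^i}(p)$ by at most $\eta/4$. Take an $(\eta/4)$-grid for the $\ell^i$, with bound $\Lambda$. Let $\bar H\ge1$ bound $H_\ell$ on $\Delta$.

The algorithm maintains a partition $\mathcal B$ of the domain, initially trivial. In each round it goes through all choices of

- a cell $B\in\mathcal B$ and an index $i$;
- a map $\zeta:Y\to Y$;
- a nonzero vector $p'\ge0$ with $|p'|\le1$ whose coordinates are multiples of $\rho$.

For each choice it runs the learner for $\ell^i$, with accuracy $\eta/4$, on the distribution

$$y\sim p'/|p'|,\qquad x\sim P(\,\cdot\mid x\in B,\ \text{label}=\zeta(y)). \tag{5}$$

It then refines $\mathcal B$ by the values of all the rounded hypotheses.

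Examples from (5) are produced by rejection sampling. We allow enough draws to succeed with high probability when each conditioning event has probability at least $\rho\epsilon/(\bar H|\mathcal B|)$, and we discard runs that exceed this allowance. The number of rounds, and hence of cells and runs, will depend only on $\epsilon$ and the losses. So the time is polynomial, and by a union bound we may assume that all runs meeting this probability bound succeed.

Fix $c\in C$ of finite loss. Let $p^B$ be the label distribution in $B$. Call $B$ *bad* if

$$H_\ell(p^B)-E[\ell_y(c(x))\mid B]>2\epsilon.$$

If the bad cells have total probability at most $2\epsilon/\bar H$, then

$$\sum_BP(B)\,H_\ell(p^B)\le L(c)+4\epsilon. \tag{6}$$

We show that otherwise the round increases $\Psi=\sum_BP(B)\|p^B\|_2^2$ by a fixed amount.

Let $B$ be bad with $P(B)\ge\epsilon/(\bar H|\mathcal B|)$. Such cells have total probability at least $\epsilon/\bar H$. Let $Z=\{z:p^B_z\ge\rho\}$. For $z\in Z$, let $\mu_z$ be the distribution of $c(x)$ given $B$ and label $z$. For the other labels, repeat one of these distributions.

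Setting the coordinates of $p^B$ outside $Z$ to zero and normalizing shows that $\mathrm{adv}_\ell(\mu)\ge\epsilon$. Hence $\mathrm{adv}_{\ell^i}(\mu)\ge\eta$ for some $i$. Round a maximizing $p$ down to multiples of $\rho$ to get $p'$, and let $\zeta(y)\in Z$ attain $m^{\ell^i}_y(\mu)$.

Under (5), the rule $c$ beats the best constant by at least $3\eta/4$ in the loss $\ell^i$. The rounded hypothesis $h$ therefore beats it by at least $\eta/4$. A prediction independent of the label cannot beat the best constant. So for some $z\in Z$, the distribution of $h(x)$ given $B$ and $z$ is at distance at least $\eta/(4\Lambda)$ from its distribution given $B$. By Bayes' rule,

$$E\big[\,|P(z\mid B,h(x))-p^B_z|\ \big|\ B\,\big]\ \ge\ 2p^B_z\cdot\frac{\eta}{4\Lambda}\ \ge\ \frac{\rho\eta}{2\Lambda}.$$

The increase in $\Psi$ is the mean squared change of the conditional label distribution. By the Cauchy–Schwarz inequality, it is at least $(\epsilon/\bar H)\,(\rho\eta/(2\Lambda))^2$.

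Since $0\le\Psi\le1$, inequality (6) holds after a constant number of rounds, independent of $c$. By concavity it persists under refinement. Finally, choose an empirically best value of the $\epsilon$-grid for $\ell$ in each cell. By Hoeffding's inequality this gives excess $O(\epsilon)$. □

As an application, the power losses form a strict hierarchy. The implications starting from $q=1$ are due to [9].

**Corollary 5.1:** Assume (L). Let $Y=\{0,1\}$, and let $q,q'\ge1$ be rational. Learnability at every fixed accuracy passes from $|y-a|^q$ to $|y-a|^{q'}$ for all classes if and only if $q\le q'$.

**Proof:** The vectors that dominate $(a^q,(1-a)^q)$ for some $a\in[0,1]$ form a closed convex set. By separation, the advantage is nonpositive exactly when $m$ lies in this set, that is, when

$$\min_z\|a\|_{L^q(\mu_z)}+\min_z\|1-a\|_{L^q(\mu_z)}\ge1. \tag{7}$$

The norms are nondecreasing in $q$, so (iii) holds if $q\le q'$.

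If $q'<q$, take a nonconstant, finitely valued random variable $A\in[0,1]$ with $\|A\|_q=1/2$. Let $\mu_0$ and $\mu_1$ be the distributions of $A$ and $1-A$. The triangle inequality gives $\|1-A\|_q\ge1/2$, so (7) holds for $q$. It fails for $q'$, because $\|A\|_{q'}<1/2$. □

## 6. Concluding Remarks

Several problems remain open. First, our separating classes are artificial. Which cones are the spectra of natural classes? Second, is every convex cone a spectrum when $|Y|\ge3$? With three labels, relabeling may yield implications that two labels do not. Third, does Theorem 5.1 hold with running time polynomial in $1/\epsilon$, if $\eta$ in (ii) is required to be polynomially related to $\epsilon$? Our sampler does not suffice for this, since its exponent depends on its accuracy. Fourth, can (L) be replaced by (O) in that theorem?

## Appendix A: Proof of Lemma 3.1

We use two published results.

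- *Hypercontractivity* [19, Theorem 9.21]. A polynomial $A$ of degree at most $d$ in independent uniform signs satisfies $\|A\|_s\le(s-1)^{d/2}\|A\|_2$ for $s\ge2$.
- *Polynomial reconstruction* [12]. Given $\mathcal E\subseteq GF(q)^2$, one can list all polynomials of degree at most $\kappa$ whose graphs contain more than $\sqrt{\kappa|\mathcal E|}$ points of $\mathcal E$, in time polynomial in $q$ and $\kappa$.

Partition the real line into $J$ intervals with rational endpoints, so that the interval containing a standard Gaussian is within $\gamma/2$ of uniform. There are constants $d\ge1$ and $0<\eta<1$ with the following property. If the first $d$ moments of a random variable are within $2\eta$ of the Gaussian moments, then its interval is within $\gamma$ of uniform. Otherwise a sequence of counterexamples would converge to the Gaussian in every moment, and hence in distribution, which is impossible.

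Put

$$\tau=2(\kappa+4)^{d/2},\qquad B=2(\tau+1),\qquad \eta_1=\frac{\eta}{d(2d)^{d/2}},\qquad \rho=\frac1{\lceil2B/\eta_1\rceil}.$$

Let $q$ be the least power of two with $q\ge64\kappa/\rho^6$. Put $N=q^2$, $R=(N+1)^d$ and $M_0=R^2$. These are all polynomially bounded in $\kappa$. It is essential that $B$ is fixed before $N$.

The seed $\sigma$ is a random polynomial of degree less than $R$ over $GF(2^N)$. Its values give $R$-wise independent uniform vectors $\phi(\omega)\in\{\pm1\}^N$ for $\omega\in\{0,1\}^\kappa$.

Regard $v$ as the coefficient vector of a polynomial $P_v$ of degree less than $\kappa$ over $GF(q)$. Identify field elements with bit vectors, and define $\chi=\chi(v)\in\{\pm1\}^N$ by $\chi_{a,e}=(-1)^{\langle e,P_v(a)\rangle}$ for $a,e\in GF(q)$. The mark $t_{\sigma,v}(\omega)$ is the index of the interval containing

$$T=\langle\phi(\omega),\chi\rangle/\sqrt N.$$

For fixed $v$ and $\omega$, this is a normalized sum of $N$ independent signs. For large $\kappa$, its first $d$ moments are within $\eta$ of the Gaussian moments. This proves (a). We prove (b) in three steps.

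**Step 1: Every large set has a short moment vector.** For $I\subseteq\{1,\dots,N\}$ write $\phi_I=\prod_{i\in I}\phi_i$, and define $\chi_I$ likewise. For $1\le|I|\le d$, let $m_I$ be the mean of $\phi_I(\omega)$ over $\omega\in S$. We show that with probability at least $1-2^{-\kappa}$,

$$\|m\|_2\le B\quad\text{for all }S\text{ with }|S|\ge M_0. \tag{A·1}$$

The vector $m$ has dimension at most $R$. Take a $1/2$-net of the unit sphere with at most $5^R$ points. For a net point $\alpha$, the polynomial $A=\sum_I\alpha_I\phi_I$ has $\|A\|_2=1$ and $|A|\le\sqrt R$. Hypercontractivity with $s=\kappa+4$ and Markov's inequality give $\Pr[|A|>\tau]\le2^{-\kappa-4}$.

By $R$-wise independence, the probability that $|A(\phi(\omega))|>\tau$ at $R$ or more of the $2^\kappa$ points $\omega$ is at most $(2^\kappa2^{-\kappa-4})^R=16^{-R}$. The probability that this happens for some net point is at most $(5/16)^R\le2^{-\kappa}$.

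Otherwise, for every net point and every $S$ with $|S|\ge M_0$,

$$\langle\alpha,m\rangle\le\tau+R\sqrt R/|S|\le\tau+1.$$

Since $\|m\|_2\le2\max_\alpha\langle\alpha,m\rangle$, we obtain (A·1).

**Step 2: A biased key correlates with a slice of $m$.** Assume (A·1), and suppose that the marks of $v$ on $S$ are more than $\gamma$ from uniform. Then for some $j\le d$, the mean of $T^j$ on $S$ differs by more than $\eta$ from its mean under uniform $\phi$.

By symmetry, the multilinear expansion of $T^j$ has the form $\sum_{|I|\le j}c_{|I|}\chi_I\phi_I$, where $c_0$ is the uniform mean. Parseval's identity gives $\binom Ni c_i^2\le E\,T^{2j}\le(2d)^d$. Hence for some $1\le i\le d$,

$$\Big|\sum_{|I|=i}\chi_Im_I\Big|\ge\eta_1\binom Ni^{1/2}. \tag{A·2}$$

For $|I'|=i-1$, define the *slice* $m^{I'}\in\mathbf R^N$ by $m^{I'}_l=m_{I'\cup\{l\}}$ for $l\notin I'$, and $m^{I'}_l=0$ for $l\in I'$. Then

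$$i\sum_{|I|=i}\chi_Im_I=\sum_{I'}\chi_{I'}\langle\chi,m^{I'}\rangle,\qquad\sum_{I'}\|m^{I'}\|_2^2\le iB^2.$$

Suppose that $|\langle\chi,m^{I'}\rangle|\le\rho\sqrt N\,\|m^{I'}\|_2$ for all $I'$. For $N\ge2d$ we have $N\binom N{i-1}\le2i\binom Ni$. By the Cauchy–Schwarz inequality, the left side of (A·2) is then at most $\sqrt2\,\rho B\binom Ni^{1/2}$, contradicting the choice of $\rho$.

So some nonzero slice, normalized to a unit vector $w$, satisfies $|\langle\chi,w\rangle|>\rho\sqrt N$.

**Step 3: Decoding a slice.** Put $\hat w(a,b)=q^{-1/2}\sum_ew_{a,e}(-1)^{\langle e,b\rangle}$. Then $\sum_{a,b}\hat w(a,b)^2=1$, and the conclusion of Step 2 reads

$$q^{-1/2}\Big|\sum_a\hat w(a,P_v(a))\Big|>\rho.$$

Let $\mathcal E=\{(a,b):\hat w(a,b)^2\ge\rho^2/(4q)\}$, so that $|\mathcal E|\le4q/\rho^2$. Pairs outside $\mathcal E$ contribute at most $\rho/2$ to the left side. If the graph of $P_v$ contains $Z$ points of $\mathcal E$, these contribute at most $\sqrt{Z/q}$. Therefore

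$$Z>\rho^2q/4\ge\sqrt{\kappa|\mathcal E|},$$

where the second inequality follows from the choice of $q$. Polynomial reconstruction thus finds $P_v$.

The algorithm List computes the at most $R$ slices for $1\le i\le d$, applies this procedure to each nonzero slice, and outputs all keys found. It runs in time polynomial in $\kappa$ and $|S|$. □
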